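# A Short Analysis of the Debiased Multi-Task Fused Lasso: Bias Bounds and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two Gaussian graphical models (GGMs) can be compared by estimating the difference of two regression vectors at each node. Belilovsky, Varoquaux and Blaschko introduced the debiased multi-task fused lasso for this purpose, and stated that its bias vanishes under explicit tuning rules. We give a proof made of one Gaussian tail bound and one chain of inequalities. It yields all of their conclusions when the sparsity levels are fixed and the two penalties have the same order, and more generally under a growth condition on these parameters. The published statement has no such condition, and we show that it is false without one. An explicit design matches our bound up to a constant, and on another the bias diverges. Finally, we recover the conclusions beyond this range for models with similar precision matrices.

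## 1 Introduction

A study of brain connectivity typically fits one GGM to patients and one to controls, and asks which edges have changed. Samples are scarce, so the fit is penalized, and the resulting bias must be removed before an edge can be tested.

Belilovsky, Varoquaux and Blaschko [1] fit the two groups jointly, with a weight $\lambda_1$ on sparsity and a weight $\lambda_2$ on fusion, and then debias the estimated difference. Their main result, [1, Proposition 1], says that the remaining bias tends to zero. Its argument passes through three lemmas and two separate error estimates. The first estimate involves the total sparsity $s_{1,2}$. The second involves only the sparsity $s_d$ of the difference, and rests on an inequality that is asserted without proof.

Our proof starts from a sign observation: at a coordinate where both true vectors vanish, the fusion penalty can only help. It can be discarded there and treated as bounded noise everywhere else. One estimate then controls both parts of the bias. We need no comparison of objective values, no splitting of the fusion penalty along the support of the difference, and no second compatibility inequality.

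The scope of the result needs one qualification. Of the two bias terms in [1], we prove that the first vanishes under the published hypotheses. For the second we require $\lambda_1s_{1,2}=o(\lambda_2s_dn_2^m)$, where $n_2$ is the smaller sample size and $m$ is the exponent in the tuning rule. **We do not prove the unrestricted statement, because it is false.** Our examples show that this condition is the sharp one for that term.

Section 2 discusses earlier work. Section 3 sets up the estimator, Section 3.1 states the main bound, and Section 3.2 treats GGMs with similar structure. Section 4 presents the counterexamples. The main proof is Appendix A, and it does not depend on the other appendices.

## 2 Background and Related Work

**Lasso error bounds.** The debiasing method of [2, 3] bounds the bias by a constraint tolerance times an $\ell_1$ estimation error, and [1] extends this to two samples. Our tools for bounding that error are standard. The compatibility condition, its stability under perturbation, and the final completion of a square are from [4, Chapter 6]. Pairing the optimality conditions with the error vector is the approach of [5, 6]; see also [7].

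**Fused penalties.** The multi-task penalty appears in [8]. We know of no proof of [1, Proposition 1] besides the argument given there. The closest later analysis we know is [9], for the fused graphical lasso. It groups the fusion weight with the noise level and requires the sparsity weight to dominate both. The sign observation lets us take $\lambda_2\le K\lambda_1$ for any constant $K$.

**Differences between designs.** In transfer learning, unequal covariance matrices are known to amplify the difference between tasks [10], even when their eigenvalues are bounded [11]. Our counterexample applies this effect to the shrinkage shared by the two fits. The assumption of Section 3.2, that the precision matrices differ little, is in the spirit of [12].

## 3 Bias of the Difference Estimator

For $j=1,2$, let $Y_j=X_j\beta_j+\epsilon_j$. The designs $X_j\in\mathbb R^{n_j\times p}$ are fixed, $n_1\ge n_2$, and the noise vectors $\epsilon_j\sim N(0,\sigma_j^2I)$ are independent. Put $\hat\Sigma_j=X_j^TX_j/n_j$, and let $\sigma>0$ satisfy $\sigma_j^2(\hat\Sigma_j)_{ii}\le\sigma^2$ for all $i,j$.

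Given $u_1,u_2\in\mathbb R^p$, we write $u\in\mathbb R^{2p}$ for the stacked vector, and
$$u_d=u_1-u_2,\qquad u_a=u_1+u_2,\qquad Q(u)=u_1^T\hat\Sigma_1u_1+u_2^T\hat\Sigma_2u_2 .$$
The supports of $\beta_1,\beta_2,\beta,\beta_d$ are $S_1,S_2,S_{1,2},S_d$. We set $s_{1,2}=|S_1|+|S_2|$ and $s_d=|S_d|\ge1$. Matrix norms are entrywise, and limits are taken as $n_2,p\to\infty$.

Let $\hat\beta$ be any minimizer of
$$\sum_{j=1}^2\frac{\|Y_j-X_jb_j\|_2^2}{2n_j}+\lambda_1\|b\|_1+\lambda_2\|b_d\|_1. \tag{1}$$
This is the scaling for which the optimality conditions in [1] are written. For the loss without the factor $1/2$, apply our results with both weights halved.

Define $h_j=\hat\beta_j-\beta_j$, $\xi_j=X_j^T\epsilon_j/n_j$ and $k_j=X_j^T(Y_j-X_j\hat\beta_j)/n_j$. The model and the KKT conditions give
$$\hat\Sigma_jh_j=\xi_j-k_j,\qquad k_1=\lambda_1z_1+\lambda_2w,\qquad k_2=\lambda_1z_2-\lambda_2w, \tag{2}$$
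where $z_1,z_2,w$ are subgradients of $\|\cdot\|_1$ at $\hat\beta_1,\hat\beta_2,\hat\beta_d$.

The debiased difference is $\tilde\beta_d=\hat\beta_d+M_1k_1-M_2k_2$. The matrices $M_j$ depend only on the designs and satisfy
$$\|A\|_\infty\le\mu_1,\quad \|B\|_\infty\le\mu_2,\quad\text{where}\quad A=M_1\hat\Sigma_1+M_2\hat\Sigma_2-2I,\quad B=M_1\hat\Sigma_1-M_2\hat\Sigma_2 .$$
In [1] they are chosen to minimize $\sum_j(M_j\hat\Sigma_jM_j^T)_{ii}/n_j$ for each row $i$. Our upper bounds hold for every feasible pair. By (2),
$$\tilde\beta_d-\beta_d=M_1\xi_1-M_2\xi_2-\Delta,\qquad \Delta=\tfrac12(Ah_d+Bh_a). \tag{3}$$
With $l_d=\|h_d\|_1$ and $l_a=\|h_a\|_1$, Hölder's inequality gives
$$\|\Delta\|_\infty\le\tfrac12(\mu_1l_d+\mu_2l_a). \tag{4}$$

### 3.1 Bounding the Bias of the Multi-Task Fused Lasso

Fix constants $K,m>0$ and $a,c>1$. The tuning rules of [1], stated there with $\sigma=1$ and small $m$, are
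$$\lambda_1\ge2\sigma\sqrt{\frac{\log p}{n_2}},\qquad 0<\lambda_2\le K\lambda_1, \tag{5}$$
$$\mu_1\le\frac1{c\lambda_2s_dn_2^m},\qquad \mu_2\le\frac1{a(\lambda_1s_{1,2}+\lambda_2s_d)n_2^m}. \tag{6}$$
The claim of [1, Proposition 1] is that, under compatibility, $\mu_2l_a$, $\mu_1l_d$ and $\|\Delta\|_\infty$ are $o(1)$ with high probability.

Let $T$ consist of the two copies of $S_1\cup S_2$ in the stacked vector, so that $s_{1,2}\le|T|\le2s_{1,2}$. The compatibility condition, with a fixed $\phi>0$, is
$$\phi^2\|u_T\|_1^2\le|T|\,Q(u)\quad\text{whenever}\quad\|u\|_1\le4(K+2)\|u_T\|_1 . \tag{7}$$

**Proposition 1.** *Assume (5) and (7), and put $C=2(K+2)^2/\phi^2$. The event $\mathcal F=\{\|\xi\|_\infty\le\frac34\lambda_1\}$ has probability at least $1-4p^{-1/8}$, and on it*
$$\max(l_a,l_d)\le\|h\|_1\le C\lambda_1s_{1,2}. \tag{8}$$
*If (6) also holds, then on $\mathcal F$*
$$\mu_2l_a\le Cn_2^{-m},\qquad \mu_1l_d\le C\rho\,n_2^{-m},\qquad\text{where }\ \rho=\frac{\lambda_1s_{1,2}}{\lambda_2s_d}. \tag{9}$$
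*Thus, with probability tending to one, $\mu_2l_a=o(1)$. If $\rho=o(n_2^m)$, then also $\mu_1l_d=o(1)$ and $\|\Delta\|_\infty=o(1)$.*

The proof is in Appendix A. When $\lambda_2\asymp\lambda_1$ and the sparsity levels are fixed, $\rho$ is bounded and the bias is $O(n_2^{-m})$.

We ask no more of compatibility than [1] does. That paper specifies no cone, and uses the two inequalities
$$\phi_0\|h_{S_{1,2}}\|_2\le\sqrt{Q(h)},\qquad \phi_0\|(h_d)_{S_d}\|_2\le\sqrt{Q(h)}. \tag{10}$$
We use (7) only at $u=h$. An index in exactly one of $S_1,S_2$ belongs to $S_d$, so $\|h_T\|_1\le2\|h_{S_{1,2}}\|_1+\|(h_d)_{S_d}\|_1$. Hence (10) implies the inequality we need, with $\phi=\phi_0/3$.

### 3.2 GGMs with Similar Structure

When $s_d$ is much smaller than $s_{1,2}$, the ratio $\rho$ may be too large for Proposition 1. The rate $l_d=O(\lambda_2s_d)$ sought in [1] can still be obtained if the two designs are related.

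**Proposition 2.** *Assume (5), (7) and $\lambda_2\ge\lambda_1$. Suppose that symmetric matrices $\Sigma_1,\Sigma_2\succeq\kappa I$, with $\kappa>0$ fixed, satisfy $\|\hat\Sigma_j-\Sigma_j\|_\infty\le1/(8Cs_{1,2})$. Put $D=\Sigma_1^{-1}-\Sigma_2^{-1}$. Then on $\mathcal F$*
$$l_d\le\lambda_2\left(49\,s_d/\kappa+156\,\|D\|_1\right).$$
*Under (6), all three conclusions of [1, Proposition 1] therefore hold if $\|D\|_1=o(s_dn_2^m)$, whatever the value of $\rho$.*

The proof is in Appendix B.

To apply the two propositions to centered GGMs, regress one node on the $p$ others and condition on these regressors. Let $\Sigma_j$ be their population covariance. Suppose that the covariance eigenvalues of both GGMs lie in $[\kappa,1/\kappa]$, and that $s_{1,2}\sqrt{\log p/n_2}\to0$. The standard bound for Gaussian sample covariances [13, Lemma 1], with a union bound, gives
$$\delta:=\max_j\|\hat\Sigma_j-\Sigma_j\|_\infty=O_P\big(\sqrt{\log p/n_2}\big).$$
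On the cone in (7),
$$Q(u)\ge\kappa\|u\|_2^2-\delta\|u\|_1^2\ge\big(\kappa-32(K+2)^2s_{1,2}\delta\big)\|u_T\|_1^2/|T|.$$
So compatibility and the required bound on $\delta$ hold with probability tending to one, with $\phi^2=\kappa/2$ and $\sigma=2/\kappa$.

Whenever either proposition gives $\|\Delta\|_\infty=o(1)$, identity (3) yields the Gaussian expansion of [1, Proposition 2] for the fused estimator:
$$(\tilde\beta_d-\beta_d)_i=W_i+o_P(1),\qquad W_i\mid X_1,X_2\sim N\Big(0,\sum_j\frac{\sigma_j^2}{n_j}(M_j\hat\Sigma_jM_j^T)_{ii}\Big).$$

## 4 Counterexamples

The next result shows that the factor $\rho$ in (9) is a property of the estimator.

**Proposition 3.** *Let $\sigma_1=\sigma_2=\sigma=1$ and assume (5). Take integers $r\ge1$ and $q\ge(12+16K)^2$ such that $N=r(q+1)$ satisfies $N<n_2$ and $N\le p$. For any $1\le s_d\le N$, there are designs and coefficient vectors with this $s_d$ and with $s_{1,2}=2N$ such that:*

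1. *both $\hat\Sigma_j$ have unit diagonal, (7) holds with $\phi^2=1/2$, and (10) holds with $\phi_0=1/2$;*
2. *on $\mathcal F$, at least $r$ coordinates of $h_d$ are at least $\lambda_1\sqrt q/6$.*

The proof is in Appendix C. The sample size $n_1\ge n_2$ is arbitrary.

**The growth condition is sharp.** Keep $q$ fixed and take equality in (6). On $\mathcal F$,
$$\mu_1l_d\ge\frac{r\lambda_1\sqrt q}{6c\lambda_2s_dn_2^m}=\frac{\sqrt q}{12c(q+1)}\,\rho\,n_2^{-m}.$$
This matches (9). On these designs, $\mu_1l_d\to0$ in probability if and only if $\rho=o(n_2^m)$. For small $m$, the published claim already fails with $\lambda_1=\lambda_2$, $s_d=1$ and $s_{1,2}\asymp n_2^{2m}$.

**The bias itself can diverge.** Take $m<1/2$, $r=s_d=1$, $q=\lfloor n_2/2\rfloor$ and $p=2n_2$. Let $\lambda_1=\lambda_2=L\sqrt{\log p/n_2}$ for any constant $L>2$, and take equality in (6). Then $\mu_1\to\infty$, so $M_1=M_2=0$ is eventually feasible, and it has zero variance. Every variance-minimizing pair therefore has $M_j\hat\Sigma_j=0$, which gives $\Delta=-h_d$. On $\mathcal F$,
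$$\|\Delta\|_\infty\ge\lambda_1\sqrt q/6\asymp\sqrt{\log p}\to\infty .$$

**The step that fails in [1].** In bounding $l_d$, the appendix of [1] asserts that for $n_1\gg n_2$ the quantity
$$\tfrac32\lambda_1\|h_{S_{1,2}}\|_1-\tfrac12\lambda_1\|h_{S_{1,2}^c}\|_1$$
is at most a constant times $\lambda_2\|(h_d)_{S_d}\|_1$. From this it deduces $l_d=O(\lambda_2s_d)$. Both examples contradict that conclusion, however large $n_1$ is.

## 5 Conclusions

A single lasso-type estimate bounds the bias of the debiased multi-task fused lasso, and under compatibility alone the resulting bound on $l_d$ is optimal up to constants. A rate governed by the sparsity of the difference needs a further hypothesis, and a small difference between the precision matrices of the regressors provides one.

As in [1], we have taken the constraints on $M_1,M_2$ to be feasible and shown that the bias is $o(1)$. A calibrated test needs the bias to be small relative to the standard deviation of $W_i$. Our bounds hold for every $m>0$, so they also apply to the tighter tolerances this requires, whenever those are feasible.

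## References

[1] E. Belilovsky, G. Varoquaux, M. Blaschko. Testing for differences in Gaussian graphical models: applications to brain connectivity. *NIPS*, 2016. arXiv:1512.08643.

[2] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[3] S. van de Geer, P. Bühlmann, Y. Ritov, R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 2014.

[4] P. Bühlmann, S. van de Geer. *Statistics for High-Dimensional Data*. Springer, 2011.

[5] V. Koltchinskii, K. Lounici, A. Tsybakov. Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion. *Ann. Statist.*, 2011.

[6] T. Sun, C.-H. Zhang. Scaled sparse linear regression. *Biometrika*, 2012.

[7] A. Dalalyan, M. Hebiri, J. Lederer. On the prediction performance of the Lasso. *Bernoulli*, 2017.

[8] X. Chen, S. Kim, Q. Lin, J. Carbonell, E. Xing. Graph-structured multi-task regression and an efficient optimization method for general fused lasso. arXiv:1005.3579.

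[9] Q. Zhang, Z. Bai, L. Li, H. Yang. Application of fused graphical lasso to statistical inference for multiple sparse precision matrices. arXiv:2303.01326.

[10] S. Li, T. T. Cai, H. Li. Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *JRSS B*, 2022.

[11] Z. He, Y. Sun, J. Liu, R. Li. TransFusion: covariate-shift robust transfer learning for high-dimensional regression. *AISTATS*, 2024.

[12] S. D. Zhao, T. T. Cai, H. Li. Direct estimation of differential networks. *Biometrika*, 2014.

[13] P. Ravikumar, M. Wainwright, G. Raskutti, B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electron. J. Stat.*, 2011.

## A Analysis of the Bias

*Proof of Proposition 1.* The $2p$ entries of $\xi$ are centered Gaussians of variance at most $\sigma^2/n_2$. By (5),
$$P(\mathcal F^c)\le4p\exp\Big(-\frac{9n_2\lambda_1^2}{32\sigma^2}\Big)\le4p^{-1/8}.$$

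Work on $\mathcal F$. By (2), $Q(h)=(\xi-k)^Th$. If $i\notin S_1\cup S_2$, then $h_{j,i}=\hat\beta_{j,i}$ for both $j$, so
$$k_{1,i}h_{1,i}+k_{2,i}h_{2,i}=\lambda_1\big(|h_{1,i}|+|h_{2,i}|\big)+\lambda_2|h_{d,i}| .$$
The last term is nonnegative, so the positions outside $T$ contribute at most $-\frac14\lambda_1\|h_{T^c}\|_1$ to $(\xi-k)^Th$. On $T$ we use $\|\xi-k\|_\infty\le(K+\frac74)\lambda_1$. Together these give the first inequality in
$$Q(h)+\frac{\lambda_1}4\|h\|_1\;\le\;(K+2)\lambda_1\|h_T\|_1\;\le\;\frac{(K+2)\lambda_1}{\phi}\sqrt{2s_{1,2}\,Q(h)}\;\le\;Q(h)+\frac C4\lambda_1^2s_{1,2}.$$
The first inequality places $h$ in the cone of (7), which justifies the second. The third is $xy\le x^2+y^2/4$.

Cancelling $Q(h)$ proves (8). Multiplying by (6) proves (9), and (4) then bounds $\Delta$. ∎

## B Analysis for Similar Precision Matrices

*Proof of Proposition 2.* Work on $\mathcal F$ and put $\eta_j=\xi_j+(\Sigma_j-\hat\Sigma_j)h_j$. By (2), (8) and $\lambda_1\le\lambda_2$,
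$$\Sigma_jh_j=\eta_j-k_j,\qquad \|\eta_j\|_\infty\le\tfrac78\lambda_2,\qquad\|\Sigma_jh_j\|_\infty\le3\lambda_2 .$$
Set $g=\eta_d-k_d=\Sigma_1h_1-\Sigma_2h_2$, $u=\Sigma_2^{-1}g$ and $f=D\Sigma_1h_1$. Then
$$h_d=u+f,\qquad \|g\|_\infty\le6\lambda_2,\qquad\|f\|_1\le3\lambda_2\|D\|_1 .$$

For $i\notin S_d$ we have $h_{d,i}=\hat\beta_{1,i}-\hat\beta_{2,i}$. Subgradients of $|\cdot|$ are monotone, so
$$k_{d,i}h_{d,i}=\lambda_1(z_{1,i}-z_{2,i})(\hat\beta_{1,i}-\hat\beta_{2,i})+2\lambda_2|h_{d,i}|\ge2\lambda_2|h_{d,i}| .$$
Thus $g_ih_{d,i}\le-\frac14\lambda_2|h_{d,i}|$ outside $S_d$. Since $\kappa\|u\|_2^2\le g^Tu=g^Th_d-g^Tf$, we obtain
$$
\begin{aligned}
\kappa\|u\|_2^2+\frac{\lambda_2}4l_d
&\le7\lambda_2\|(h_d)_{S_d}\|_1+6\lambda_2\|f\|_1\\
&\le7\lambda_2\sqrt{s_d}\,\|u\|_2+13\lambda_2\|f\|_1\\
&\le\kappa\|u\|_2^2+\frac{49\lambda_2^2s_d}{4\kappa}+39\lambda_2^2\|D\|_1 .
\end{aligned}
$$
This is the stated bound on $l_d$. The last assertion follows from (4), (6) and the first bound in (9). ∎

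## C Details of the Counterexample

*Proof of Proposition 3.* Index the coordinates of $\mathbb R^{q+1}$ by $0,\dots,q$, and let
$$e=(1,0,\dots,0)^T,\qquad v=q^{-1/2}(0,1,\dots,1)^T,\qquad E=\tfrac12(ev^T+ve^T).$$
The matrix $E$ has zero diagonal and operator norm $1/2$, and $E^2=\frac14(ee^T+vv^T)$.

Let $\hat\Sigma_1$ be block diagonal, with $r$ blocks $I+E$ followed by an all-ones block of size $p-N$. Define $\hat\Sigma_2$ in the same way with $I-E$. The last block serves only to allow $p>n_2$, and is absent if $p=N$. Both matrices are positive semidefinite, with unit diagonal and rank at most $N+1\le n_2$. They are therefore of the form $X_j^TX_j/n_j$.

Choose $\beta_1,\beta_2$ to vanish outside the first $N$ coordinates, to exceed $R=2\sqrt N(2\lambda_1+\lambda_2)$ on each of those coordinates, and to differ in exactly $s_d$ places. Then $Q(u)\ge\frac12\|u_T\|_2^2$ for every $u$, which proves the first assertion.

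Now work on $\mathcal F$ and restrict all vectors to one of the first $r$ blocks. By (2),
$$\|h_j\|_2\le2\|\xi_j-k_j\|_2\le R.$$
Both estimates are thus positive on the block. Hence $z_1=z_2=\mathbf 1$, $k_a=2\lambda_1\mathbf 1$ and $k_d=2\lambda_2w$. Adding and subtracting the equations for the two groups in (2) gives
$$h_a+Eh_d=\xi_a-k_a,\qquad h_d+Eh_a=\xi_d-k_d .$$
Eliminating $h_a$ yields
$$(I-E^2)h_d=\xi_d-k_d+E(k_a-\xi_a).$$
Every entry of $k_a-\xi_a$ is at least $\lambda_1/2$. Coordinate $0$ of the last equation therefore gives
$$\tfrac34h_{d,0}=(\xi_d-k_d)_0+\tfrac12v^T(k_a-\xi_a)\ge-\big(\tfrac32+2K\big)\lambda_1+\tfrac14\lambda_1\sqrt q\ge\tfrac18\lambda_1\sqrt q .$$
So $h_{d,0}\ge\lambda_1\sqrt q/6$ in each of the $r$ blocks. ∎
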